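\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\rc}{\mathrm{c}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}
\setlist[enumerate]{label=\arabic*)}

\title{\LARGE\bf Probabilistic Completeness of Rapidly-Exploring Random Trees for Measurable Hybrid Dynamical Systems with Dominated Rollouts}
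\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies HyRRT, the rapidly-exploring random trees (RRT) algorithm of Wang and Sanfelice for hybrid systems, when the simulator of the system is only Borel measurable. The known completeness guarantee needs Lipschitz flow and jump maps, a motion plan at positive distance from the unsafe set, and an inflation of the system. We replace these conditions by domination: the laws of the states visited by a random rollout are absolutely continuous with respect to the law of the state samples. Under this condition, HyRRT can find a motion plan if and only if a rollout is one with positive probability. In that case, with $k$ roots and $k$ iterations, it fails with probability at most $a\exp(-bk)$, for constants $a,b>0$ that depend on the problem. A bound of this form holds for finding a path in any prescribed set of positive rollout probability. We verify domination for nonsingular simulators under uniform sampling, and for a class of impact systems without inflation when the impact surfaces are sampled too. Examples show that domination cannot be dropped. One of them also refutes the assertion, in the known guarantee, that the plan found is close to a given plan. We prove that assertion, with $k$ roots, for nonsingular jump maps.
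\end{abstract}

\section{Introduction}
A motion planner has to produce inputs that steer a system from an initial set to a final set without entering an unsafe set. The RRT algorithm \cite{lavalle} does so by growing a tree of trajectories, each time extending the vertex nearest to a random state. This rule drives exploration. It is also the main obstacle to analysis, because a useful vertex can be surrounded by other vertices and never be selected. Kleinbort et al.\ \cite{kleinbort} overcome the obstacle with Lipschitz continuity and clearance, under which a vertex near a useful one is useful too. They obtain an exponential bound on the probability of failure, and they name the relaxation of Lipschitz continuity as a further task.

Wang and Sanfelice \cite{hyrrt} carried the algorithm and this argument over to hybrid equations \cite{goebel}. Their main theorem assumes Lipschitz flow and jump maps, and a motion plan with piecewise-constant input that starts in the interior of the initial set, ends in the interior of the final set, and stays away from the unsafe set. It asserts that their algorithm, HyRRT, when run for $k$ iterations on a system with inflated flow and jump sets, finds a plan close to the given one except with probability $a\exp(-bk)$. The extended version \cite{hyrrtlong} relies on the same kind of hypotheses. Arguments of this type do not apply when the useful states form a set with empty interior, which can happen if the dynamics are discontinuous or the clearance is zero. A neighbor is then no substitute, and the useful vertex itself has to be selected.

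This paper shows that HyRRT does select such vertices. We compare the algorithm with a \emph{rollout}, that is, one trajectory generated from a random initial state by independent random inputs. Assuming only that the simulator and the sets involved are Borel, we obtain the following results.
\begin{enumerate}
\item Take any set of rollouts that has positive probability and whose intermediate states have laws that are absolutely continuous with respect to the state sampler. With $k$ roots and $k$ iterations, the search tree contains a path from this set, except with probability $a\exp(-bk)$. A set of probability zero is almost surely never found (Theorem~\ref{thm:main}). When all rollouts are dominated in this way, this gives a necessary and sufficient condition for completeness (Corollary~\ref{cor:iff}). Neither continuity nor clearance nor inflation is used.
\item Domination holds under uniform sampling if the simulator is nonsingular. It holds for a class of impact systems, without inflation, if the impact surfaces are sampled too. For every Borel simulator it holds under some sampler (Proposition~\ref{prop:dom}).
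\item Domination is not needed on a final part of the plan that tolerates perturbations (Theorem~\ref{thm:funnel}). With $k$ roots, this recovers the conclusion of \cite{hyrrt} that a plan is found, now for continuous maps with unique flows. Closeness to the given plan follows if the flow map is Lipschitz and the jump map is nonsingular (Corollary~\ref{cor:inflated}).
\item Without domination, HyRRT can fail with probability tending to one on a Lipschitz problem that a rollout solves with probability $1/3$. The same system shows that the closeness assertion of \cite{hyrrt} is false as stated (Proposition~\ref{prop:counter}). On an interval, every singular law can destroy the exponential rate (Proposition~\ref{prop:singular}).
\end{enumerate}
The number of roots, which \cite{hyrrt} leaves unspecified, has to grow in any such result, since part of the initial set may be unable to reach the final set. Our constants are not explicit, and we do not claim that HyRRT is faster than repeated rollouts.

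The idea of measuring a planner against a random walk, without geometric assumptions, goes back to the analysis of probabilistic roadmaps by Ladd and Kavraki \cite{ladd}. Trees whose vertices are selected uniformly are analyzed in \cite{li}. In neither setting can one vertex hide another. In learning theory, Dasgupta and So \cite{dasgupta} use absolute continuity to control the nearest neighbor rule for measurable labels. They bound the influence of a few points from above, and they require domination of each point conditionally on the past. We need a lower bound, and here the conditional law of a new vertex is typically singular. Moncton and Frew \cite{moncton} showed that pruning can prevent the planner of \cite{li} from keeping a trajectory close to a given one. Our counterexample involves no pruning. The proofs borrow the cone argument of Stone \cite{stone}, the device of sampling all random choices in advance in stacks (see, e.g., \cite{wilson}), and, in Section~\ref{sec:inflated}, the chain of balls of \cite{kleinbort,hyrrt}.

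Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} states the planning problem. The algorithm is recalled in Section~\ref{sec:algorithm} and analyzed in Section~\ref{sec:pc}. Section~\ref{sec:examples} contains an application and the counterexamples.

\section{Notation and Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and for the cardinality of a finite set, $\B$ for the closed unit ball, and $\dist(x,A)$ for the distance from $x$ to $A$. On $\R^n$, Lebesgue measure is $\mu$ and $(n-1)$-dimensional Hausdorff measure is $\mu_{n-1}$. Absolute continuity of measures is written $\ll$. A map between subsets of $\R^n$ is \emph{nonsingular} if preimages of $\mu$-null sets are $\mu$-null. A binomial random variable is denoted $\Bin(t,q)$. We use the Hoeffding and Chernoff bounds
\[
\Pr\bigl(\pm(\Bin(t,q)-tq)\ge t\epsilon\bigr)\le e^{-2t\epsilon^2},
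\qquad
\Pr\bigl(\Bin(t,q)\le tq/2\bigr)\le e^{-tq/8}.
\]

\subsection{Preliminaries}
As in \cite{goebel,hyrrt}, a hybrid system with state $x\in\R^n$ and input $u\in\R^m$ has the form
\[
\mathcal H:\quad
\begin{cases}
\dot x=f(x,u) & (x,u)\in C\\
x^+=g(x,u) & (x,u)\in D.
\end{cases}
\]
The projections of $C$ and $D$ onto $\R^n$ are $C'$ and $D'$. We only need solutions on compact hybrid time domains, which are sets $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$ with $0=t_0\le\dots\le t_{J+1}=T$.

\begin{definition}[Solution pair]
A pair $(\phi,u)$ on such a domain is a solution pair to $\mathcal H$ if $(\phi,u)(0,0)\in\overline C\cup D$ and:
\begin{enumerate}
\item whenever $t_j<t_{j+1}$, the function $\phi(\cdot,j)$ is absolutely continuous, $u(\cdot,j)$ is measurable and bounded, $(\phi,u)\in C$ on $(t_j,t_{j+1})$, and $\dot\phi=f(\phi,u)$ almost everywhere;
\item for $j<J$, the point $(\phi,u)(t_{j+1},j)$ lies in $D$, and $g$ maps it to $\phi(t_{j+1},j+1)$.
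\end{enumerate}
\end{definition}

Two pairs are concatenated by translating the domain of the second one to the final hybrid time of the first. The value at the junction is that of the second.

\begin{definition}[Closeness]
Arcs $\phi$ and $\phi'$ are $(\tau,\epsilon)$-close if every $(t,j)\in\dom\phi$ with $t+j\le\tau$ admits $(t',j)\in\dom\phi'$ with $|t-t'|<\epsilon$ and $|\phi(t,j)-\phi'(t',j)|<\epsilon$, and the same holds with the arcs exchanged.
\end{definition}

\section{Problem Statement and Applications}\label{sec:problem}
\begin{problem}
Let $\mathcal P=(X_0,X_f,X_u,(C,f,D,g))$, with initial set $X_0\subset\R^n$, final set $X_f\subset\R^n$, and unsafe set $X_u\subset\R^n\times\R^m$. Find a \emph{motion plan}: a solution pair to $\mathcal H$ that starts in $X_0$, ends in $X_f$, and takes no value in $X_u$.
\end{problem}

The next example is a variant of one in \cite{hyrrtlong}. Its jump set has empty interior, and none of its motion plans has positive clearance.

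\begin{example}[Bouncing ball with forbidden energies]\label{ex:ball}
Let $x_1$ be the height of a ball and $x_2$ its velocity. With $\gamma=9.81$, let
\begin{align*}
f(x,u)&=(x_2,-\gamma), & C&=\{(x,u):x_1\ge0\},\\
g(x,u)&=(x_1,-0.8\,x_2+u), & D&=\{(x,u):x_1=0,\ x_2\le0,\ 0\le u\le5\}.
\end{align*}
Let $X_0=(15,0)+\B$ and $X_f=(10,0)+\B$. Write $\mathcal E(x)=\gamma x_1+x_2^2/2$ for the energy. For a dense open set $O\subset\R$, let $X_u=\{(x,u):\mathcal E(x)\in O\}$. Since $\mathcal E$ is a continuous open map, $X_u$ is open and dense.
\end{example}

We return to this problem in Example~\ref{ex:ball2}.

\section{HyRRT and Its Rollouts}\label{sec:algorithm}
\subsection{HyRRT Algorithm}
The algorithm of \cite{hyrrt} has a flow regime $\rc$ and a jump regime $\rd$, chosen with probabilities $p_n\in(0,1)$ and $1-p_n$. It uses constraint sets $X_\rc\supset\overline{C'}$ and $X_\rd\supset D'$, and three sources of randomness.
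\begin{itemize}
\item Roots are drawn from a probability measure $\pi$ on $X_0$.
\item State samples are described by a measure $\nu_\rc$ of mass $p_n$ on $\overline{C'}$ and a measure $\nu_\rd$ of mass $1-p_n$ on $D'$. We call $\nu:=\nu_\rc+\nu_\rd$ the \emph{sampler}.
\item Each extension uses a \emph{seed} $\omega\in\Omega$ with law $\lambda$. A seed has four independent components: a constant input for flowing, a duration uniform on $[0,T_m]$, an input for jumping, and a coin with two outcomes of positive probability.
\end{itemize}
Given a state $x$ and a seed $\omega$, the \emph{simulator} attempts a flow if $x\in\overline{C'}\setminus D'$ and a jump if $x\in D'\setminus\overline{C'}$. On the intersection, the coin decides. The simulator either accepts the resulting edge, whose final state we denote by $S(x,\omega)$, or rejects it, in which case $S(x,\omega):=\dagger$. We also put $S(x,\omega):=\dagger$ if $x\notin\overline{C'}\cup D'$ or $x=\dagger$.

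HyRRT with $\ell$ roots runs as follows. All draws are independent, and Steps 2--4 form one iteration.
\begin{enumerate}[label=\textbf{Step \arabic*}:,leftmargin=55pt]
\item Create $\ell$ roots, with states drawn from $\pi$.
\item Draw a regime $r\in\{\rc,\rd\}$ and a point $z$, so that the regime is $r$ and $z\in A$ with probability $\nu_r(A)$.
\item Call a vertex \emph{eligible} if its state is in $X_r$. Select an eligible vertex nearest to $z$, breaking ties uniformly at random. If no vertex is eligible, end the iteration.
\item Draw a seed and run the simulator from the state of the selected vertex. If the edge is accepted, add it and its endpoint to the tree.
\end{enumerate}
In \cite{hyrrt} all distributions are uniform, and neither $\ell$ nor the rule for ties is specified. The following assumption is in force throughout.

\begin{assumption}\label{as:borel}
The sets $X_0$, $X_f$, $D'$, $X_\rc$, $X_\rd$, the measures $\pi$, $\nu_\rc$, $\nu_\rd$, $\lambda$, and the map $S$ are Borel. Successive accepted edges concatenate to a solution pair that avoids $X_u$.
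\end{assumption}

The second sentence says that the simulator is sound; see \cite[Proposition 5.2]{hyrrtlong} for concatenation. We say that HyRRT \emph{finds a motion plan} when a vertex other than a root has its state in $X_f$.

\subsection{Rollouts}
A \emph{code} of length $N$ is a tuple $(x_0,\omega_1,\dots,\omega_N)\in X_0\times\Omega^N$. Its states are $x_0$ and $x_s:=S(x_{s-1},\omega_s)$, and it is \emph{accepted} if $x_N\ne\dagger$. Every path from a root of the search tree has an accepted code, formed by the state of the root and the seeds of the edges.

\begin{definition}[Rollout]
A rollout consists of independent $x_0\sim\pi$ and $\omega_1,\omega_2,\ldots\sim\lambda$, with the states they generate. We put $\kappa_N:=(x_0,\omega_1,\dots,\omega_N)$, and $\Pr(\Gamma):=\Pr(\kappa_N\in\Gamma)$ for a Borel set $\Gamma$ of codes of length $N$.
\end{definition}

\begin{definition}[Domination]
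A Borel set $\Gamma$ of accepted codes of length $N$ is \emph{dominated} if
\[
\Pr(\kappa_N\in\Gamma,\ x_s\in\cdot\,)\ll\nu\qquad\text{for }0\le s<N.
\]
We say that \emph{all rollouts are dominated} if, for every $s\ge0$, the restriction of the law of $x_s$ to $\overline{C'}\cup D'$ is absolutely continuous with respect to $\nu$.
\end{definition}

If all rollouts are dominated, so is every Borel set of accepted codes, because the states $x_0,\dots,x_{N-1}$ of an accepted code lie in $\overline{C'}\cup D'$. Domination concerns one state at a time. It does not require transition densities, and it allows deterministic jumps.

\section{Probabilistic Completeness Analysis}\label{sec:pc}
Section~\ref{sec:lemmas} shows that a large family of useful vertices is unlikely to be hidden by the rest of the tree. Section~\ref{sec:main} deduces the main result. Section~\ref{sec:dom} gives conditions for domination, and Section~\ref{sec:inflated} treats the setting of \cite{hyrrt}.

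\subsection{Preliminaries about Probabilistic Completeness}\label{sec:lemmas}
We first pass to a subset of codes on which domination is uniform.

\begin{lemma}\label{lem:reduce}
Let $\Gamma$ be dominated, of length $N\ge1$, with $\Pr(\Gamma)>0$. Then there are a Borel set $\Gamma'\subset\Gamma$ with $\Pr(\Gamma')>0$, a number $L\ge1$, and regimes $r_0,\dots,r_{N-1}$ such that the following hold for each $s<N$, where $\pi_s:=\Pr(\kappa_N\in\Gamma',\ x_s\in\cdot\,)$:
\begin{enumerate}
\item $\pi_s\le L\nu_{r_s}$, and $x_s\in X_{r_s}\cap L\B$ for every code in $\Gamma'$;
\item either $x_s$ is the same for all codes in $\Gamma'$, or $\pi_s$ has no atoms.
\end{enumerate}
\end{lemma}
\begin{proof}
Both properties persist when $\Gamma'$ shrinks or $L$ grows, so we can treat one $s$ at a time. Let $E_r:=X_r\cap\{d\nu_r/d\nu\ge1/2\}$. Then $E_\rc\cup E_\rd$ has full $\nu$-measure, and $\nu\le2\nu_r$ on $E_r$. Let $h$ be the density of $\Pr(\kappa_N\in\Gamma,\ x_s\in\cdot\,)$ with respect to $\nu$. For some $r$ and some large $L$, the codes in $\Gamma$ with
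\[
x_s\in E_r\cap\{h\le L/2\}\cap L\B
\]
have positive probability. They satisfy item 1) with $r_s=r$. If the resulting measure $\pi_s$ has an atom $y$, keep only the codes with $x_s=y$.
\end{proof}

The next lemma is geometric. By compactness of the unit sphere, $\R^n\setminus\{0\}$ has a finite partition into Borel cones such that any two vectors in one cone make an angle smaller than $\pi/3$. Let $\gamma_n$ be the number of cones. For nonempty finite sets $Y,V\subset\R^n$, let
\[
U(Y,V):=\{z:\dist(z,Y)<\dist(z,V)\}.
\]
If this region is small, then $Y$ lies in one of a limited number of small sets, which do not depend on $Y$.

\begin{lemma}\label{lem:cover}
Let $\eta$ be a finite Borel measure on $\R^n$, let $V\subset\R^n$ satisfy $1\le|V|\le K$ for an integer $K$, and let $\epsilon>0$. There is a family $\mathcal W$ of at most $8^{\gamma_nK}$ Borel sets, each of $\eta$-measure at most $2\epsilon$, with the following property: every nonempty finite $Y\subset\R^n\setminus V$ with $\eta(U(Y,V))\le\epsilon$ is contained in a member of $\mathcal W$.
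\end{lemma}
\begin{proof}
Assign each $z\notin V$ to a nearest point $v\in V$, using a fixed order for ties, and to the cone that contains $z-v$. This partitions $\R^n\setminus V$ into at most $\Lambda:=\gamma_nK$ Borel pieces. For $y$ in a piece $A$ assigned to $v$, define
\[
A_y:=\{z\in A:|z-v|\ge|y-v|\},\qquad w(y):=\eta(A_y).
\]
For $z\in A_y$, the bound on the angle gives
\[
|z-y|^2<|z-v|^2+|y-v|^2-|z-v|\,|y-v|\le|z-v|^2=\dist(z,V)^2.
\]
Hence
\begin{equation}\label{eq:tail}
A_y\subset U(Y,V)\qquad\text{whenever }y\in Y\cap A.
\end{equation}
Moreover, for every $t\ge0$,
\begin{equation}\label{eq:rank}
\eta(\{y\in A:w(y)\le t\})\le t.
\end{equation}
Indeed, this set is the union of the sets $A_y$ over its points $y$. These sets are nested according to $|y-v|$, so a nonempty union of them is the union of an increasing sequence of them. Each has measure at most $t$.

Put $h:=\epsilon/\Lambda$. Let $\mathcal W$ consist of the sets
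\[
\bigcup_A\{y\in A:w(y)\le k_Ah\},
\]
where the $k_A$ are nonnegative integers with $\sum_Ak_A\le2\Lambda$. There are at most $\binom{3\Lambda}{\Lambda}\le8^\Lambda$ such sets, and each has measure at most $2\epsilon$ by \eqref{eq:rank}.

Given $Y$ as in the statement, let $w_A$ be the maximum of $w$ on $Y\cap A$, or $0$ if this set is empty. The pieces are disjoint, so \eqref{eq:tail} gives $\sum_Aw_A\le\epsilon$. The integers $k_A:=\lceil w_A/h\rceil$ therefore have sum at most $2\Lambda$, and the corresponding set contains $Y$.
\end{proof}

In HyRRT, the vertices that compete with a given vertex depend on that vertex through the history of the algorithm. To remove this dependence, we sample in advance everything that the algorithm could construct.

A \emph{node} is a nonempty finite word of positive integers whose first letter is at most $\ell$. The nodes with first letter $i$ form \emph{tree} $i$. Give each one-letter word $i$ a state $\xi(i)\sim\pi$, and each longer word $v$ a seed $\omega(v)\sim\lambda$, all independently. For a node $v$ and a letter $j$, define
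\[
\xi(vj):=S(\xi(v),\omega(vj)).
\]
We call these data the \emph{forest}. Its $\ell$ trees are independent and identically distributed.

Run HyRRT by first exposing the nodes $1,\dots,\ell$, and then exposing the node $vj$ when $v$ is selected for the $j$th time. The vertices of the search tree are the exposed nodes whose state is not $\dagger$. The draws in Steps 2 and 3 are independent of the forest. Each extension reads a seed that has not been read before, chosen without knowledge of its value, so this process has the law of HyRRT.

Call a finite set $F$ of nodes \emph{admissible} if, for every word $vj\in F$ with $v$ possibly empty, $F$ contains $vj'$ for all $1\le j'<j$, and contains $v$ if $v$ is nonempty. The set $F_t$ of nodes exposed after $t$ iterations is admissible, and $|F_t|\le\ell+t$. Adding the empty word turns an admissible set into a rooted plane tree with $|F|$ edges. Summing Catalan numbers shows that
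\begin{equation}\label{eq:count}
\text{at most $4^K$ admissible sets have at most $K$ nodes.}
\end{equation}

Fix $\Gamma'$, $L$, and $r_s$ as in Lemma~\ref{lem:reduce}. Let $v_i^s$ be the word $i$ followed by $s$ ones. The code of the path $v_i^0,\dots,v_i^N$ has the law of $\kappa_N$. Call tree $i$ \emph{good} if this code is in $\Gamma'$.

The next lemma is the central step. It holds for all admissible sets at once, so it does not matter how the algorithm arrives at one.

\begin{lemma}\label{lem:select}
For each $s<N$ and $\alpha\in(0,1]$ there exist $\beta\in(0,1]$ and $a,b>0$ such that, for every $\ell$, the forest has the following property with probability at least $1-ae^{-b\ell}$. Let $F$ be any admissible set with $|F|\le2\ell$, and let $I$ be any set of at least $\alpha\ell$ good trees with $v_i^s\in F$ for all $i\in I$. Then an iteration that starts with exposed set $F$ selects one of the nodes $v_i^s$, $i\in I$, with probability at least $\beta$.
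\end{lemma}
\begin{proof}
Write $r:=r_s$ and $y_i:=\xi(v_i^s)$. If tree $i$ is good, then $v_i^s$ is eligible in regime $r$.

Suppose first that $x_s$ equals a fixed point $y$ on $\Gamma'$. Then $\nu_r(\{y\})\ge\Pr(\Gamma')/L>0$. When the regime is $r$ and $z=y$, at most $2\ell$ vertices are tied, and they include all $v_i^s$ with $i\in I$. So $\beta:=\alpha\nu_r(\{y\})/2$ works for every forest. From now on, suppose that $\pi_s$ has no atoms.

\emph{Competition within a tree.} Let $M:=\lceil8/\alpha\rceil$. Let $\mathcal N_i$ be the finite set of words that consist of $i$ followed by at most $M$ letters, each at most $M$. If an admissible set has at most $M$ nodes in tree $i$, these nodes lie in $\mathcal N_i$.

Call tree $i$ \emph{crowded} if two nodes of $\mathcal N_i$ have states in $\R^n$ whose distance lies in $(0,\rho]$. The probability of this event does not depend on $\ell$, and it tends to zero with $\rho$. Fix $\rho>0$ for which it is at most $\alpha/8$. By Hoeffding's bound,
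\begin{equation}\label{eq:crowded}
\Pr(\text{more than $\alpha\ell/4$ trees are crowded})\le e^{-\alpha^2\ell/32}.
\end{equation}
Partition $L\B$ into $Q$ Borel \emph{cells} of diameter at most $\rho/2$, and put $\alpha':=\alpha/(2Q)$.

\emph{Competition between trees.} Choose $\epsilon\in(0,1/(2L))$ so small that
\begin{equation}\label{eq:eps}
32\cdot64^{\gamma_n}(2L\epsilon)^{\alpha'}\le e^{-1}.
\end{equation}
Consider a deterministic triple $(F,I',B)$, where $F$ is admissible with $|F|\le2\ell$, the set $I'$ consists of at least $\alpha'\ell$ trees with $v_i^s\in F$, and $B$ is a cell. Let $Y:=\{y_i:i\in I'\}$. Let $V$ consist of the origin and of those states in $X_r$ that belong to nodes of $F$ outside the trees of $I'$. The origin only makes $V$ nonempty, and $|V|\le2\ell$. Define the event
\[
E(F,I',B):=\{\text{all trees of $I'$ are good},\ Y\subset B,\ \nu_r(B\cap U(Y,V))\le\epsilon\}.
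\]

Condition on the trees outside $I'$. This fixes $V$ and does not change the joint law of the trees of $I'$. Since $\pi_s$ has no atoms, $Y\cap V=\emptyset$ almost surely on $E(F,I',B)$. Apply Lemma~\ref{lem:cover} with $K=2\ell$ and $\eta=\nu_r(B\cap\cdot\,)$. Almost surely on $E(F,I',B)$, some $W\in\mathcal W$ satisfies $Y\subset B\cap W$. For fixed $W$, the events ``tree $i$ is good and $y_i\in B\cap W$'' are independent over $i\in I'$, and each has probability $\pi_s(B\cap W)\le2L\epsilon$. Therefore
\[
\Pr(E(F,I',B))\le64^{\gamma_n\ell}(2L\epsilon)^{\alpha'\ell}.
\]
By \eqref{eq:count}, there are at most $4^{2\ell}2^\ell Q=32^\ell Q$ triples. With \eqref{eq:eps}, this gives
\begin{equation}\label{eq:union}
\Pr(\text{some $E(F,I',B)$ occurs})\le Qe^{-\ell}.
\end{equation}

\emph{Selection.} Fix a forest outside the events in \eqref{eq:crowded} and \eqref{eq:union}, and let $F$ and $I$ be as in the statement. At most $2\ell/M\le\alpha\ell/4$ trees have more than $M$ nodes in $F$, and at most $\alpha\ell/4$ trees are crowded. After removing both kinds from $I$, at least $\alpha\ell/2$ trees remain. Among them is a set $I'$ of at least $\alpha'\ell$ trees whose points $y_i$ lie in a single cell $B$. Since $E(F,I',B)$ does not occur,
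\[
\nu_r(B\cap U(Y,V))>\epsilon.
\]

Suppose that the regime is $r$ and $z\in B\cap U(Y,V)$. By the definition of $U(Y,V)$, all nearest eligible vertices belong to trees of $I'$. A vertex of tree $i\in I'$ whose state differs from $y_i$ is at distance more than $\rho$ from $y_i$. Its distance from $z$ then exceeds $\rho/2\ge|z-y_i|$, so it is not nearest. Thus a tree that contains a nearest vertex contains at most $M$ of them, and $v_i^s$ is one. The selected vertex is therefore some $v_i^s$, $i\in I'$, with probability at least $1/M$. The lemma follows with $\beta:=\epsilon/M$.
\end{proof}

\subsection{Main Result}\label{sec:main}
\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:borel} holds, and let $\Gamma$ be a Borel set of accepted codes of length $N\ge1$.
\begin{enumerate}
\item If $\Pr(\Gamma)=0$, then, for any number of roots, HyRRT almost surely never constructs a path from a root with code in $\Gamma$.
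\item If $\Pr(\Gamma)>0$ and $\Gamma$ is dominated, then for every $\theta>0$ there exist $a,b,\alpha>0$ such that the following holds for all $\ell\ge1$ and $k\ge\theta\ell$. Except with probability at most $a\exp(-b\ell)$, after $k$ iterations of HyRRT with $\ell$ roots, at least $\alpha\ell$ roots are the origin of a path with code in $\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
The forest has countably many paths of length $N$ from its roots, and the code of each has the law of $\kappa_N$. This proves item 1).

For item 2), we may assume that $\theta\le1$, because the search tree only grows. By enlarging $a$, we may also assume that $\ell\ge N/\theta$. Take $\Gamma'$ from Lemma~\ref{lem:reduce}, and put
\[
p:=\Pr(\Gamma'),\qquad \tau:=\lfloor\theta\ell/N\rfloor\ge\frac{\theta\ell}{2N},\qquad\alpha_0:=\frac p2.
\]
For $s=0,\dots,N-1$ in turn, let $\beta_s$ be the constant given by Lemma~\ref{lem:select} for $s$ and $\alpha_s/2$, and set
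\[
\alpha_{s+1}:=\min\Bigl\{\frac{\alpha_s}2,\ \frac{\beta_s\theta}{4N}\Bigr\}.
\]
The numbers $\alpha_s$ and $\beta_s$ do not depend on $\ell$. By Hoeffding's bound and Lemma~\ref{lem:select}, except with probability exponentially small in $\ell$, the forest has at least $\alpha_0\ell$ good trees and satisfies all $N$ conclusions of that lemma. Condition on such a forest. Only the draws in Steps 2 and 3 remain random.

Let $G_s(t)$ be the number of good trees $i$ with $v_i^s\in F_t$, so that $G_0(0)\ge\alpha_0\ell$. Suppose that $G_s(s\tau)\ge\alpha_s\ell$ for some $s<N$, and let $s\tau\le t<(s+1)\tau$. Then $|F_t|\le2\ell$. As long as $G_{s+1}(t)<\alpha_{s+1}\ell$, at least $\alpha_s\ell/2$ good trees have $v_i^s\in F_t$ and $v_i^{s+1}\notin F_t$. Conditionally on the past, the next iteration selects one of these nodes $v_i^s$ with probability at least $\beta_s$. That is the first selection of the node, so it exposes $v_i^{s+1}$ and increases $G_{s+1}$ by one.

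Since $\alpha_{s+1}\ell\le\beta_s\tau/2$, the conditional probability that $G_{s+1}((s+1)\tau)<\alpha_{s+1}\ell$ is at most
\[
\Pr\bigl(\Bin(\tau,\beta_s)\le\beta_s\tau/2\bigr)\le\exp\Bigl(-\frac{\beta_s\theta\ell}{16N}\Bigr).
\]
Summing over $s$ shows that $G_N(N\tau)\ge\alpha_N\ell$, except with probability exponentially small in $\ell$. As $N\tau\le k$ and $\Gamma'\subset\Gamma$, item 2) holds with $\alpha=\alpha_N$.
\end{proof}

\begin{corollary}\label{cor:iff}
Suppose that Assumption~\ref{as:borel} holds and that all rollouts are dominated. The following are equivalent:
\begin{enumerate}
\item $\Pr(x_N\in X_f)>0$ for some $N\ge1$;
\item for some numbers of roots and iterations, HyRRT finds a motion plan with positive probability;
\item there exist $a,b>0$ such that, for all $k$, HyRRT with $k$ roots fails to find a motion plan in $k$ iterations with probability at most $a\exp(-bk)$.
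\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to the sets $\{x_N\in X_f\}$, $N\ge1$. Its first item shows that 2) implies 1), and its second item shows that 1) implies 3). Clearly 3) implies 2).
\end{proof}

\begin{remark}[Number of roots]\label{rem:roots}
If the initial states that cannot reach $X_f$ contain a set of $\pi$-measure $q>0$, then HyRRT fails forever with probability at least $q^\ell$. So $\ell$ must grow, and the exponential order in $\ell$ cannot be improved in general.

It is not necessary to know $k$ in advance. Suppose that, in place of Step 1, one new root is added before every iteration. Item 2) of Theorem~\ref{thm:main} then holds with $\ell=k$. Indeed, the exposed sets are still admissible and have at most $2k$ nodes, so Lemma~\ref{lem:select} applies unchanged. In the proof of the theorem, count only the good trees among the first $\lceil k/2\rceil$, take $\alpha_0=p/4$ and $\theta=1/3$, and start the $N$ time intervals after iteration $\lceil k/2\rceil$.
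\end{remark}

\subsection{Systems with Dominated Rollouts}\label{sec:dom}
\begin{proposition}\label{prop:dom}
Under Assumption~\ref{as:borel}, all rollouts are dominated in each of the following cases.
\begin{enumerate}
\item (Nonsingular simulator) We have $\pi\ll\mu$, the restriction of $\mu$ to $\overline{C'}\cup D'$ is absolutely continuous with respect to $\nu$, and, for almost every $\omega$, the map $S(\cdot,\omega)$ is nonsingular on the set where it differs from $\dagger$.
\item (Impact system) A countable union $\Sigma$ of embedded $C^1$ hypersurfaces contains $D'$ and $g(D)$, and every accepted flow either lasts for the sampled duration or ends in $\Sigma$. In addition, with $\sigma:=\mu+\mu_{n-1}(\Sigma\cap\cdot\,)$:
\begin{enumerate}[label=\alph*)]
\item for almost every flow input $u$, $f(\cdot,u)$ is a complete $C^1$ vector field on $\R^n$ that is transversal to each of the hypersurfaces at $\mu_{n-1}$-almost every point;
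\item for almost every jump input $u$, the preimage under $g(\cdot,u)$ of each $\mu_{n-1}$-null set meets $D'$ in a $\mu_{n-1}$-null set;
\item $\pi\ll\sigma$, and the restriction of $\sigma$ to $\overline{C'}\cup D'$ is absolutely continuous with respect to $\nu$.
\end{enumerate}
\item (Adapted sampler) With $\zeta:=\sum_{s\ge0}2^{-s-1}\Pr(x_s\in\cdot\,)$ and some $q>0$, we have $\nu_\rc\ge q\zeta$ on $\overline{C'}$ and $\nu_\rd\ge q\zeta$ on $D'$.
\end{enumerate}
\end{proposition}
\begin{proof}
Case 3) is immediate. In case 1), put $\sigma:=\mu$. In cases 1) and 2) it suffices to prove, for Borel sets $Z\subset\R^n$, that
\begin{equation}\label{eq:null}
\sigma(Z)=0\quad\Longrightarrow\quad(\sigma\otimes\lambda)(\{(x,\omega):S(x,\omega)\in Z\})=0.
\end{equation}
Indeed, $\omega_{s+1}$ is independent of $x_s$, so induction then shows that the law of each $x_s$ on $\R^n$ is absolutely continuous with respect to $\sigma$. The measure $\sigma$ is sigma-finite, and in case 1) Fubini's theorem gives \eqref{eq:null}.

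In case 2), we have $\mu(Z)=0$ and $\mu_{n-1}(Z\cap\Sigma)=0$. A jump starts in the $\mu$-null set $D'$ and lands in $\Sigma$. By b), jumps contribute a null set to \eqref{eq:null}.

For flows, fix $u$ as in a), let $\Phi_t$ be the flow of $f(\cdot,u)$, and put $A:=\bigcup_{t\in\R}\Phi_t(Z\cap\Sigma)$. This is a locally Lipschitz image of $(Z\cap\Sigma)\times\R$, which has zero $n$-dimensional Hausdorff measure. Hence $\mu(A)=0$. If the flow edge from $x$ with sampled duration $t$ ends in $Z$, then $\Phi_t(x)\in A\cup Z$, whether or not the edge is cut short. It remains to show that
\[
\{(x,t):\Phi_t(x)\in A\cup Z\}
\]
is null for $\sigma\otimes dt$. It is null for $\mu\otimes dt$ because each $\Phi_t$ is a diffeomorphism. When $x$ is restricted to one of the hypersurfaces, the differential of $(x,t)\mapsto\Phi_t(x)$ is
\[
(\Delta x,\Delta t)\mapsto D\Phi_t(x)\bigl(\Delta x+f(x,u)\Delta t\bigr).
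\]
It is invertible wherever $f(x,u)$ is transversal to the hypersurface. By a), the map is therefore a local diffeomorphism almost everywhere, and preimages of $\mu$-null sets are null for $\mu_{n-1}\otimes dt$.
\end{proof}

\begin{remark}
The conditions on $\pi$ and $\nu$ in case 1) hold under uniform sampling from sets of finite positive volume. The condition on $S$ holds if flows that leave $C$ are rejected, and the time-$t$ maps of the flow and the maps $g(\cdot,u)$ are nonsingular. This allows discontinuous jump maps that are piecewise $C^1$ with invertible Jacobian. It also allows discontinuous flow maps. For instance, a bounded vector field of locally bounded variation with bounded divergence has a regular Lagrangian flow, whose time-$t$ maps push $\mu$ forward to at most a constant multiple of $\mu$ \cite{ambrosio}. Case 3) can be arranged for every Borel simulator, since $\zeta$ does not depend on the sampler, at the price of using rollouts to generate some of the state samples.
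\end{remark}

\subsection{Inflated Hybrid Systems}\label{sec:inflated}
A Lipschitz jump map can be singular, so the hypotheses of \cite{hyrrt} do not imply domination. We now combine the two mechanisms. The following definition isolates the one used in \cite{kleinbort,hyrrt}.

\begin{definition}[Funnel]
Borel sets $Z_0,\dots,Z_{N'}\subset\R^n$ with $Z_{N'}\subset X_f$ form a \emph{funnel} if there exist $q>0$, radii $\rho_s>0$, and regimes $r_s$ such that, for all $s<N'$ and $y\in Z_s$:
\begin{enumerate}
\item $y\in X_{r_s}$ and $\nu_{r_s}(y+\rho_s\B)\ge q$;
\item $\lambda(\{\omega:S(x,\omega)\in Z_{s+1}\})\ge q$ for every $x\in X_{r_s}\cap(y+2\rho_s\B)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:funnel}
Suppose that Assumption~\ref{as:borel} holds, and let $Z_0,\dots,Z_{N'}$ be a funnel. Let $\Gamma$ be a dominated set of codes of length $N\ge0$ with $\Pr(\Gamma)>0$ and $x_N\in Z_0$ on $\Gamma$, where $N+N'\ge1$. Then there exist $a,b>0$ such that, for all $k\ge\ell\ge1$, HyRRT with $\ell$ roots fails to find a motion plan in $k$ iterations with probability at most $a\exp(-b\ell)$.
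\end{theorem}
\begin{proof}
After $\lceil\ell/2\rceil$ iterations, the search tree has a vertex of depth $N$ in $Z_0$, except with probability exponentially small in $\ell$. For $N\ge1$ this is Theorem~\ref{thm:main}, and for $N=0$ it follows from $\pi(Z_0)>0$.

Suppose that some vertex has state $y\in Z_s$ with $s<N'$. With probability at least $q$, the next iteration has regime $r_s$ and $|z-y|\le\rho_s$. The selected vertex is then within $\rho_s$ of $z$, hence within $2\rho_s$ of $y$. So the iteration adds a vertex in $Z_{s+1}$ with probability at least $q^2$. The next $\lfloor\ell/2\rfloor$ iterations therefore fail to cross the funnel with probability at most $\Pr(\Bin(\lfloor\ell/2\rfloor,q^2)<N')$, which is exponentially small in $\ell$.
\end{proof}

For $\delta>0$, the inflated problem $\mathcal P_\delta$ of \cite{hyrrt} is obtained from $\mathcal P$ by replacing $C$ and $D$ with
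\[
C_\delta:=C+(\delta\B\times\delta\B),\qquad D_\delta:=D+(\delta\B\times\delta\B).
\]
The next assumption is the setting of the main theorem of \cite{hyrrt}, with its Lipschitz conditions, read on the inflated sets, weakened to item 2).

\begin{assumption}\label{as:source}
HyRRT is run on $\mathcal P_\delta$, Assumption~\ref{as:borel} holds for that problem, and:
\begin{enumerate}
\item $\mathcal P$ has a motion plan $(\phi,u)$ with final hybrid time $(T,J)\ne(0,0)$ and piecewise-constant input during flows. For some $\delta'>0$, we have $\phi(0,0)+\delta'\B\subset X_0$ and $\phi(T,J)+\delta'\B\subset X_f$, and all sets $(\phi(t,j)+\delta'\B)\times(u(t,j)+\delta'\B)$ are disjoint from $X_u$.
\item The maps $f$ and $g$ are continuous on $C_\delta$ and $D_\delta$, respectively. Flows in $C_\delta$ with constant input are unique forward in time.
\item Roots, state samples, and inputs are uniform on $X_0$ and on the respective projections of $C_\delta$ and $D_\delta$, all of finite volume.
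\item The simulator accepts the sampled flow, over its whole duration, whenever that flow exists and stays in $C_\delta\setminus X_u$. It accepts the sampled jump whenever the jump starts in $D_\delta\setminus X_u$ and some input value is safe at the landing state.
\end{enumerate}
\end{assumption}

\begin{corollary}\label{cor:inflated}
Suppose that Assumption~\ref{as:source} holds, and run HyRRT with $k$ roots for $k$ iterations.
\begin{enumerate}
\item There exist $a,b>0$ such that, for all $k$, it finds a motion plan to $\mathcal P_\delta$ except with probability at most $a\exp(-bk)$.
\item Suppose also that $f$ is Lipschitz in $x$ on $C_\delta$, and that $g(\cdot,v)$ is nonsingular on $\{x:(x,v)\in D_\delta\}$ for almost every $v$. Then, for every $\epsilon>0$, a bound of the same form holds for finding a motion plan whose state trajectory is $(\tau,\epsilon)$-close to $\phi$ for all $\tau$.
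\end{enumerate}
\end{corollary}
\begin{proof}
We may take $0<\epsilon\le\min\{\delta,\delta'\}$. Cut the plan into $N\ge1$ pieces. Piece $s$ leads from $y_{s-1}$ to $y_s$ with one input value $u_s$, and it is either a jump or a flow $\phi_s$ of duration $\tau_s\in(0,T_m]$.

For a flow piece, all pairs $(x,v)$ with $|v-u_s|<\epsilon$ and $|x-\phi_s(t)|<\epsilon$ for some $t\in[0,\tau_s]$ lie in $C_\delta\setminus X_u$. For interior $t$ this follows from the definitions, and for the endpoints it follows by continuity of $\phi_s$. For a jump piece, all pairs with $|v-u_s|<\epsilon$ and $|x-y_{s-1}|<\epsilon$ lie in $D_\delta\setminus X_u$, and every state within $\epsilon$ of $y_s$ has a safe input value.

Put $\rho_N:=\epsilon/4$. For $s=N,\dots,1$, we choose $\rho_{s-1}\in(0,\epsilon/4]$ and a Borel set of seeds $\Omega_s$ with $\lambda(\Omega_s)>0$ such that, for $x\in y_{s-1}+3\rho_{s-1}\B$ and $\omega\in\Omega_s$:
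\begin{enumerate}[label=(\roman*)]
\item the edge is accepted, has the type of piece $s$, and ends in $y_s+\rho_s\B$;
\item if the edge is a flow $\phi'$, it lasts for the sampled duration $\tau'>0$, where $0\le\tau_s-\tau'\le\epsilon/(2N)$, and $|\phi'(\min\{t,\tau'\})-\phi_s(t)|<\epsilon$ for all $t\in[0,\tau_s]$.
\end{enumerate}
To do so, let $\Omega_s$ consist of the seeds whose coin selects the type of piece $s$, whose input is near $u_s$, and, for a flow, whose duration lies in a short interval ending at $\tau_s$. For a jump, (i) follows from continuity of $g$ once $\rho_{s-1}$ and the neighborhood of $u_s$ are small. For a flow, (i) and (ii) follow from continuous dependence: if the right-hand side is continuous and a solution is unique, then solutions with nearby initial states and parameters exist on the same compact interval and converge to it uniformly \cite[Chapter II, Theorem 3.2]{hartman}.

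The balls $Z_s:=y_s+\rho_s\B$ form a funnel. Indeed, $Z_N\subset X_f$, and for $s<N$ the ball $y_s+3\rho_s\B$ lies in the set that is sampled uniformly in the regime of piece $s+1$. This gives the first funnel condition, and (i) gives the second. Since $Z_0\subset X_0$, we have $\pi(Z_0)>0$. Theorem~\ref{thm:funnel}, with codes of length zero, proves item 1).

For item 2), let $\Gamma:=Z_0\times\Omega_1\times\dots\times\Omega_N$. It has positive probability, and its codes give motion plans with $x_s\in Z_s$. Match elapsed time $t$ in a flow piece with elapsed time $\min\{t,\tau'\}$ in the corresponding edge, and match the endpoints of corresponding jumps. This covers both domains. Matched points have the same jump counter, times that differ by at most $\epsilon/2$, and states that differ by less than $\epsilon$. So all these plans are $(\tau,\epsilon)$-close to $\phi$.

For almost every $\omega\in\Omega_s$, the map $S(\cdot,\omega)$ is nonsingular on $Z_{s-1}$. For jumps this is assumed. For flows, Gr\"onwall's inequality in backward time shows that the map has a Lipschitz inverse. By Fubini's theorem and induction, $\Pr(\kappa_N\in\Gamma,\ x_s\in\cdot\,)\ll\mu$. For $s<N$ this measure is carried by $Z_s$, on which $\mu\ll\nu$. Hence $\Gamma$ is dominated, and Theorem~\ref{thm:main} applies.
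\end{proof}

\section{Examples}\label{sec:examples}
\begin{example}[Bouncing ball of Example~\ref{ex:ball}, revisited]\label{ex:ball2}
Run HyRRT without inflation, with a simulator that stops flows at the ground and rejects unsafe edges. Let roots be uniform on $X_0$ and jump inputs uniform on $[0,5]$. Put $\Sigma:=\{x_1=0\}$. Let $\nu_\rc$ be the sum of a measure with positive density on $C'$ and one with positive density on the line $\Sigma$, and let $\nu_\rd$ have positive density on the half-line $D'$.

The flow is transversal to $\Sigma$ except at the origin, and $g(\cdot,u)$ is an affine bijection that preserves $\Sigma$. So case 2) of Proposition~\ref{prop:dom} applies, with or without the unsafe set.

Without the unsafe set, a rollout of some length $N$ ends in $X_f$ with probability $p>0$: the ball falls from near $(15,0)$, bounces once with an input near $0.28$, and rises to near $(10,0)$. The laws of $x_0,\dots,x_N$ on $\R^2$ are absolutely continuous with respect to the measure $\sigma$ of that proposition, so their energies have densities. Energy is constant along flows. Hence, if $O$ has sufficiently small Lebesgue measure, the rollout reaches $X_f$ and avoids $X_u$ with probability at least $p/2$.

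For such $O$, Corollary~\ref{cor:iff} shows that HyRRT with $k$ roots and $k$ iterations finds a motion plan of the original system except with probability $a\exp(-bk)$, although the unsafe set is open and dense.
\end{example}

The remaining results show what happens without domination. Let $n=m=1$ and $\delta=1/2$, and put
\[
D=\bigl([-\tfrac12,\tfrac12]\cup[\tfrac72,\tfrac92]\cup[\tfrac{15}2,\tfrac{17}2]\bigr)\times[-\tfrac12,\tfrac12],
\qquad C=[30,31]\times[-\tfrac12,\tfrac12],\qquad f=0.
\]
Then $D_\delta=(I_0\cup I_1\cup I_2)\times[-1,1]$, where $I_0=[-1,1]$, $I_1=[3,5]$, and $I_2=[7,9]$. Let $X_0=X_\rd=I_0\cup I_1\cup I_2$, $X_\rc=[29.5,31.5]$, and $X_u=\emptyset$. We run HyRRT on $\mathcal P_\delta$ with uniform distributions and a simulator that accepts every jump from $D_\delta$. No vertex will lie in $X_\rc$, so only the jump regime has an effect.

\begin{proposition}\label{prop:counter}
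Let $g$ be a Lipschitz function on $\R^2$ such that, for $|u|\le1$,
\[
g(x,u)=x+20\ \text{ on }I_0,\qquad g(x,u)=0\ \text{ on }I_1,\qquad g(x,u)=u^3\ \text{ on }I_2.
\]
With $\ell$ roots and infinitely many iterations, HyRRT selects a vertex with state $0$ with probability at most
\[
e_\ell:=\min\bigl\{1-(2/3)^\ell,\ (2/3)^\ell+9\ell^{-2/3}\bigr\}.
\]
Consequently:
\begin{enumerate}
\item If $X_f=\{20\}$, a rollout of length $2$ is a motion plan with probability $1/3$, but HyRRT finds a motion plan with probability at most $e_\ell$.
\item If $X_f=[19,21]$, the plan $\phi$ that jumps from $4$ to $0$ to $20$ with zero input satisfies the hypotheses of the main theorem of \cite{hyrrt} with $\delta'=1$. However, HyRRT finds a plan that is $(2,1/2)$-close to $\phi$ with probability at most $e_\ell$.
\end{enumerate}
\end{proposition}
\begin{proof}
Almost surely, a vertex with state $0$ appears only if some root lies in $I_1$. This gives the first bound. It also shows that samples in $I_1\cup I_2$ never select such a vertex, because they are closer to that root.

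After $t$ iterations, let $R_t^+$ be the smallest state of a vertex in $(0,1]$, or $1$ if there is none. Define $R_t^-$ in the same way from the absolute values of the states in $[-1,0)$. A vertex at $0$ can be selected next only if $z\in[-R_t^-,R_t^+]$. With $q:=(1-p_n)/6$, this has conditional probability $q(R_t^-+R_t^+)$.

Let $E$ be the event that some root lies in $I_2$. Its complement has probability $(2/3)^\ell$. On $E$, almost every sample in $I_2$ selects a vertex in $I_2$ and creates a vertex at $u^3$. Samples fall in $I_2$ with probability $2q$, and $\Pr(0<u^3\le r)=r^{1/3}/2$ for $0<r<1$. Neither a root nor such a vertex lies in $(0,r]$ when $R_t^+>r$. By independence and symmetry,
\[
\Pr(E,\ R_t^\pm>r)\le(1-r/6)^\ell(1-qr^{1/3})^t.
\]
Integrating over $r$ and summing over $t\ge0$, the expected number of selections of a vertex at $0$ on the event $E$ is at most
\[
2q\int_0^1\frac{e^{-\ell r/6}}{qr^{1/3}}\,dr
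\le2\Bigl(\frac6\ell\Bigr)^{2/3}\int_0^\infty e^{-w}w^{-1/3}\,dw\le9\ell^{-2/3},
\]
since the last integral is less than $1.36$. This gives the second bound.

In item 1), a rollout that starts in $I_1$ reaches $20$ in two jumps, and the state $20$ can be reached only from $0$. In item 2), a plan that is $(2,1/2)$-close to $\phi$ starts in $I_1$ and has a second jump, which starts at $0$.
\end{proof}

Since $\sup_\ell e_\ell<1$, no choice of the number of roots makes the closeness assertion of \cite{hyrrt} true for this system. Thus the nonsingularity of $g$ cannot be omitted from item 2) of Corollary~\ref{cor:inflated}.

The example uses an atom. The last result shows that no singular law on $I_0$ can be admitted in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:singular}
Let $\chi$ be any Borel probability measure on $I_0$ that is singular with respect to $\mu$, and let $X_f=\{20\}$. There is a Borel jump map $g$ with the following properties. A rollout of length $2$ is a motion plan with probability $1/6$, and conditionally on this event, $x_0$ is uniform on $I_1$ and $x_1$ has law $\chi$. HyRRT with $k$ roots and $k$ iterations fails with probability at least $\exp(-o(k))$.
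\end{proposition}
\begin{proof}
Take a Borel set $Z\subset I_0$ with $\mu(Z)=0$ and $\chi(Z)=1$, and a Borel map $h:[-1,1]\to I_0$ that sends the uniform law to $\chi$. Let $g(x,u)=h(u)$ for $x\in I_1$ and $|u|\le1$, let $g(x,u)=20$ for $x\in Z$ and $u>0$, and let $g=25$ otherwise. The statements about rollouts follow directly.

Let $K$ be the number of iterations that select a vertex in $Z$. The inputs of these iterations do not affect later selections, since vertices at $20$ and $25$ are never eligible. So the probability of failure is $\mathbb E[2^{-K}]$, which is at least $2^{-\mathbb E[K]}$ by Jensen's inequality. It remains to show that $\mathbb E[K]=o(k)$.

Almost surely, the vertices in $Z$ are among the points $h(u_1),\dots,h(u_k)$, where $u_t$ is the jump input of iteration $t$. These points have law $\chi$ and are independent of the roots. As in the previous proof, almost surely only samples in $I_0$ select them. Let $P_k(z)$ be the probability that one of these points is at least as close to $z$ as every root. Then $\mathbb E[K]\le k\int_{I_0}P_k\,d\nu_\rd$. For $z\in(-1,1)$, $A>0$, and large $k$,
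\[
P_k(z)\le\Bigl(1-\frac A{3k}\Bigr)^k+k\,\chi\bigl([z-A/k,\ z+A/k]\bigr).
\]
The symmetric derivative of a singular measure vanishes almost everywhere. So, for almost every $z$, we have $\limsup_kP_k(z)\le e^{-A/3}$ for all $A>0$. Hence $P_k\to0$ almost everywhere, and dominated convergence finishes the proof.
\end{proof}

\section{Conclusion and Future Work}
When its sampler dominates the rollouts and the number of roots is proportional to the number of iterations, HyRRT solves exactly those Borel problems that a rollout solves with positive probability, and its probability of failure on them decays exponentially. Continuity, clearance, and inflation are not needed for this conclusion, while domination cannot be omitted. Two questions remain. One is to obtain useful explicit values for the exponent, which our counting argument makes very small. The other is to determine which measurable problems HyRRT solves from a single initial state under uniform sampling.

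\end{document}
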